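# Score duality and approximation for the model-oriented distance between CPDAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-oriented distance between two completed partially directed acyclic graphs (CPDAGs) counts the minimal model changes needed to turn one into the other. It is currently computed by search, and its agreement with model selection scores has been observed only in examples. We show that it is determined by such scores, up to a factor that does not depend on the number of variables. Let $\rho$ be the largest gap between two CPDAGs under a decomposable, score-equivalent score that changes by at most one per edge. Then their distance lies between $\rho$ and $C\rho\log^2(2+\min\{\Delta,\rho\})$, where $\Delta$ is the maximum in-degree and $C$ is universal. The quantity $\rho$ is also the worst-case log-likelihood ratio between the two fitted models, per unit of conditional log odds ratio. The proof gives a randomized polynomial-time algorithm that finds a path within this bound for arbitrary CPDAGs. Finally, we show that approximating the distance within some constant factor is NP-hard, even for in-degree three.

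## 1. Introduction

Causal discovery from observational data typically returns a CPDAG, which represents a Markov equivalence class of directed acyclic graphs (DAGs). To measure the error of such an estimate, Taeb, Guo and Henckel (2025) order CPDAGs by model inclusion and take the shortest-path distance $d_{\mathcal L}$ in the Hasse diagram. The steps of this *model-oriented distance* are the moves of greedy equivalence search (Chickering, 2002). The distance has since been used to construct confidence balls for CPDAGs (Kang et al., 2026).

Two basic questions remain. The first is what the distance measures statistically. A short path forces two models to fit data similarly, but a large distance could be an artifact of having to pass through valid CPDAGs. The second is whether the distance can be computed for large graphs. A shortest path may zigzag, and a single CPDAG can have exponentially many neighbors. We answer both questions with one construction.

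### 1.1 Related work

Earlier work falls into two groups, concerning the computation of the distance and the geometry of scores.

Taeb et al. (2025) compute $d_{\mathcal L}$ by A\* search and report results for up to 13 vertices. Kang et al. (2026) sharpen the bounds that guide the search, decompose the distance over disconnected components, and simplify it for polytrees. To our knowledge, no hardness result and no polynomial-time approximation within a subpolynomial factor was known.

Studený (2005) represents a Markov equivalence class by its *standard imset*, an integer vector in which decomposable, score-equivalent scores are affine. Adding an edge changes this vector by an *elementary imset*. Hemmecke, Lindner and Studený (2012) give an equivalent zero-one representation. Linusson, Restadh and Solus (2023) show that the moves of greedy equivalence search are among the edges of the resulting polytope, whose diameter is studied by Restadh (2023). In this theory a path yields a linear decomposition. We need the converse, which turns a signed, fractional decomposition into a path of acyclic graphs.

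Markov equivalence depends only on skeletons and v-structures (Verma and Pearl, 1990), so one might expect to estimate the distance by counting the edge changes needed to reconcile them. The next example shows that this fails.

**Example 1.** Take vertices $a,b,c_1,\dots,c_k$ with $k$ even. Let two DAGs share the edges $c_i\to c_j$ for $i<j$ and $b\to c_i$ for odd $i$. The first also has $a\to c_i$ for all $i$, and the second has $c_i\to a$ for all $i$.

The skeletons agree. The only v-structures that differ are $a\to c_i\leftarrow b$, and one edge between $a$ and $b$ shields them all. Hence the lower bound of Taeb et al. (2025) equals $2$.

Now score a DAG by its number of vertices of odd in-degree. This score is constant on equivalence classes and changes by one per edge. It equals $0$ for the first DAG and $k$ for the second, so $d_{\mathcal L}\ge k$. Deleting and restoring the edges at $b$ shows that $d_{\mathcal L}=k$.

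Our main theorem says that some score always certifies the distance in this way, up to a polylogarithmic factor.

### 1.2 Main contributions and organization of the paper

1. We prove a duality between the model-oriented distance and scores (Theorem 1). It needs no sparsity assumption, and its bound is independent of the number of variables.
2. We identify the dual quantity exactly as a worst-case log-likelihood ratio (Proposition 2).
3. We give a polynomial-time algorithm with approximation factor $O(\log^2(2+\min\{\Delta,d_{\mathcal L}\}))$ for all CPDAGs (Theorem 2).
4. We prove that there is no polynomial-time approximation scheme unless P = NP, even for $\Delta\le3$ (Theorem 3).

Section 2 gives background. Section 3 states the duality, Section 4 presents the algorithm, and Section 5 treats hardness. Section 6 lists open problems. Proofs are in the appendices.

## 2. Background

### 2.1 Notation

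All graphs have vertex set $V$, with $|V|=n$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The symbol $\triangle$ denotes symmetric difference, $\delta_S$ is the point mass at $S$, and $\lesssim$ hides a universal constant.

For $m:2^V\to\mathbb R$ and a triple $e=(i,j,K)$ with $i\ne j$ and $K\subseteq V\setminus\{i,j\}$, put
$$\partial_e m=\partial_{ij}m(K):=m(K+i+j)-m(K+i)-m(K+j)+m(K).$$

### 2.2 CPDAGs and the model-oriented distance

Let $[\mathcal G]$ be the set of DAGs represented by a CPDAG $\mathcal G$. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)+u$. We use two known facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). This holds if and only if they are joined by covered edge reversals (Chickering, 1995).
- Two CPDAGs are neighbors in the Hasse diagram if and only if they have representatives that differ by the addition of one edge (Chickering, 2002; Taeb et al., 2025, Section 4.4).

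Thus $d_{\mathcal L}(\mathcal G,\mathcal G')$ is the least number of edge additions and deletions in a sequence of DAGs from $[\mathcal G]$ to $[\mathcal G']$, with covered reversals free. A covered reversal exchanges two in-degrees. The maximum in-degree $\Delta$ over the two graphs is therefore independent of the representatives.

### 2.3 Scores

A set function $m$ defines the score
$$s_m(\mathcal D):=\sum_{v\in V}\{m(\mathrm{Pa}(v)+v)-m(\mathrm{Pa}(v))\}.$$
Covered reversals preserve $s_m$, so we may write $s_m(\mathcal G)$. Adding $i\to j$ when $\mathrm{Pa}(j)=K$ changes the score by $\partial_{ij}m(K)$.

Every decomposable score $\sum_v q(v,\mathrm{Pa}(v))$ that is constant on equivalence classes has this form (cf. Studený, 2005, Chapter 8). Indeed, invariance under covered reversals gives $q(i,K)+q(j,K+i)=q(j,K)+q(i,K+j)$, which says that $q$ is the increment of a set function. Examples are the Gaussian and multinomial log-likelihoods and their BIC scores.

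## 3. Duality between distance and scores

**Definition 1 (Score distance).**
$$\rho(\mathcal G,\mathcal G'):=\max\{s_m(\mathcal G)-s_m(\mathcal G'):\ |\partial_em|\le1\text{ for all }e\}.$$

**Proposition 1 (Basic properties).** *The function $\rho$ is symmetric, obeys the triangle inequality, and satisfies*
$$|\mathrm{sk}(\mathcal G)\triangle\mathrm{sk}(\mathcal G')|\le\rho(\mathcal G,\mathcal G')\le d_{\mathcal L}(\mathcal G,\mathcal G'),$$
*where $\mathrm{sk}$ denotes the skeleton.*

The score distance has an exact statistical meaning. For a positive distribution $p$ on $\{0,1\}^V$, let $p_{\mathcal G}(x):=\prod_vp(x_v\mid x_{\mathrm{Pa}(v)})$ be its maximum likelihood fit under $\mathcal G$. Let $\kappa(p)$ be the largest absolute log odds ratio between two variables, conditional on any values of any subset of the others.

**Proposition 2 (Likelihood interpretation).** *The number $\rho(\mathcal G,\mathcal G')$ is the smallest $c\ge0$ such that*
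$$\left|\log\frac{p_{\mathcal G}(x)}{p_{\mathcal G'}(x)}\right|\le c\,\kappa(p)\quad\text{for every positive }p\text{ and every }x.$$

Our main result reverses the last inequality of Proposition 1.

**Theorem 1 (Score duality).** *There is a universal constant $C$ such that, for all CPDAGs $\mathcal G,\mathcal G'$ and with $\rho=\rho(\mathcal G,\mathcal G')$,*
$$\rho\ \le\ d_{\mathcal L}(\mathcal G,\mathcal G')\ \le\ C\rho\log^2\bigl(2+\min\{\Delta,\rho\}\bigr).\tag{1}$$

So two CPDAGs are far apart precisely when their fits to some distribution with bounded dependence can disagree strongly.

The theorem is also a stable form of Chickering's (1995) characterization, which is the case $\rho=0$. Suppose the difference of two standard imsets is a real combination of elementary imsets whose coefficients have absolute sum $r$. Then $\rho\le r$, so the graphs are joined by $O(r\log^2(2+r))$ steps. The partial sums of the combination need not correspond to graphs.

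## 4. An algorithm for approximating the distance

### 4.1 Paths from labels

Choose $\mathcal D\in[\mathcal G]$ and $\mathcal D'\in[\mathcal G']$, and delete from each the edges that are not in both skeletons. From now on $\mathcal D,\mathcal D'$ denote the resulting DAGs. They have the same skeleton, parent sets $\mathrm{Pa},\mathrm{Pa}'$, and topological orders $<$ and $<'$.

A *cell* is a pair $z=(x,y)$ with $y<x$ and $x<'y$. We say that it *contains* $x$ and $y$. It is *real* if $x$ and $y$ are adjacent, so the real cells are the edges that must be reversed. Put
$$Q(z):=\{u:\ u<x,\ u<'y\}.$$

The *row* of $y$ consists of the cells $(x,y)$, ordered by $x$ under $<$. The *column* of $x$ consists of the cells $(x,y)$, ordered by $y$ under $<'$. Rows and columns are called *lines*. Earlier cells on a line are *inward* and later cells are *outward*. On a line of $v$, the *partner* of a cell is its vertex other than $v$. The sets $Q(z)$ increase outward, and the partners that belong to $Q(z)$ are exactly those inward of $z$.

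The *base set* $B_\ell$ is $\mathrm{Pa}(x)$ if $\ell$ is the column of $x$, and $\mathrm{Pa}'(y)$ if $\ell$ is the row of $y$. A cell of $\ell$ is real if and only if its partner lies in $B_\ell$.

A *label* for $z$ is a set $K(z)\subseteq Q(z)$. It specifies the common parents of the two vertices at the moment their edge is reversed. Let $T$ be a set of labeled cells, of which $z_1,\dots,z_k$ lie on $\ell$ in outward order. Define
$$\mathrm{var}(\ell,T):=\sum_{a=1}^k\bigl|K(z_a)\,\triangle\,\bigl(K(z_{a+1})\cap Q(z_a)\bigr)\bigr|,\qquad K(z_{k+1}):=B_\ell .$$
Equivalently, for each vertex $u$, list the indicators $\mathbb I[u\in K(z_a)]$ over those $a$ with $u\in Q(z_a)$, and append $\mathbb I[u\in B_\ell]$. Then $\mathrm{var}(\ell,T)$ is the total number of changes in these sequences. In particular, removing cells from $T$ cannot increase it.

**Lemma 1 (Labels give paths).** *For any set $T$ of labeled real cells, one can construct in polynomial time a path from the class of $\mathcal D$ to that of $\mathcal D'$ of length at most*
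$$2\,\#\{\text{real cells outside }T\}+2\sum_\ell\mathrm{var}(\ell,T).$$

### 4.2 Choosing the labels

Each real cell has two natural labels, one from each base set, and they may disagree. We resolve disagreements by letting the vertices pass their sets to other lines in random order. The use of random pivots follows Ailon, Charikar and Newman (2008).

Each vertex $v$ *rings* at an independent time $\tau_v\sim\mathrm{Exp}(1)$. A cell is *open* until one of its vertices rings, and *closed* afterwards. Each line carries a multiset of subsets of $V$, called *tokens*. A token *covers* an open cell $z$ of its line if it contains the partner of $z$ and contains no rung partner outward of $z$.

**Algorithm 1.**

1. Form $\mathcal D,\mathcal D'$ as above. Put the single token $B_\ell$ on each line $\ell$.
2. When $w$ rings, consider each cell $z$ that it closes. Let $\ell^*$ be the line of $w$ through $z$, and let $\ell$ be the other line through $z$. Using the state just before the ring:
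   - for each token $A$ on $\ell^*$ that covers $z$, add the token $A\cap Q(z)$ to $\ell$;
   - if $z$ is real and there is exactly one such token $A$, set $K(z):=A\cap Q(z)$.
3. On each line $\ell$, choose a set $T_\ell$ of labeled cells minimizing
$$\#\{\text{real cells of }\ell\text{ outside }T_\ell\}+\mathrm{var}(\ell,T_\ell).$$
Call the minimum $\mathrm{cost}(\ell)$.
4. Apply Lemma 1 to the cells chosen by both of their lines. Extend the path to $\mathcal G$ and $\mathcal G'$ using the edges deleted in step 1.

**Theorem 2 (Approximation guarantee).** *Algorithm 1 runs in time polynomial in $n$ and always returns a path from $\mathcal G$ to $\mathcal G'$ in the Hasse diagram. With probability at least $1/2$, its length is at most the right-hand side of* (1).

Theorem 1 follows from Theorem 2 and Proposition 1. Moreover, with probability at least $1-2^{-k}$, the best of $k$ independent runs is within a factor $C\log^2(2+\min\{\Delta,d_{\mathcal L}\})$ of optimal.

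The proof rests on the fact that the token process is linear. Every disagreement between a row and a column is a linear function of the difference of the two standard imsets. We can therefore bound the cost one elementary imset at a time, although the algorithm never computes a decomposition.

## 5. Hardness of computing the distance

**Theorem 3 (Hardness).** *There is $\varepsilon>0$ such that approximating $d_{\mathcal L}$ within a factor $1+\varepsilon$ is NP-hard, even when $\Delta\le3$.*

Hence no sharpening of the bounds in an exact search can make it run in polynomial time in the worst case, unless P = NP. For fixed $\Delta\ge3$, the constant-factor guarantee of Theorem 2 is the best possible kind. The same construction shows that some loss in Theorem 1 is necessary.

**Proposition 3 (Duality gap).** *There are CPDAGs with $\rho<d_{\mathcal L}$.*

## 6. Discussion

The model-oriented distance is defined through model inclusion alone, yet it measures the worst-case discrepancy in fit up to a polylogarithmic factor. Within that factor it can be computed in polynomial time.

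Several questions remain. First, we do not know whether the squared logarithm in (1) can be replaced by a constant. Second, Proposition 2 concerns pointwise likelihood ratios, and its extremal distributions put very little mass on the relevant point. We have not proved a counterpart for Kullback–Leibler divergence. Finally, we have neither optimized $C$ nor evaluated the algorithm numerically. Its output is always a valid upper bound, so it can be used for pruning in an exact search.

## Appendix A: Proofs of the basic results

### A.1 Proof of Proposition 1

Symmetry follows by replacing $m$ with $-m$, and the triangle inequality is immediate. Each step of a path changes $s_m$ by some $\pm\partial_em$, so $\rho\le d_{\mathcal L}$.

For the lower bound, take $m(S)=\sum_{\{i,j\}\subseteq S}w_{ij}$. Here $w_{ij}$ is $1$ for pairs adjacent only in $\mathcal G$, is $-1$ for pairs adjacent only in $\mathcal G'$, and is $0$ otherwise. Then $\partial_{ij}m\equiv w_{ij}$, and $s_m$ is the sum of $w_{ij}$ over the skeleton. ∎

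### A.2 Proof of Proposition 2

Fix $p$ and $x$, and put $m(S)=\log p(x_S)$. Then $s_m(\mathcal G)=\log p_{\mathcal G}(x)$ and
$$\partial_{ij}m(K)=\log\frac{p(x_j\mid x_i,x_K)}{p(x_j\mid x_K)}.$$
The ratio lies between $1$ and the risk ratio $p(x_j\mid x_i,x_K)/p(x_j\mid 1-x_i,x_K)$. The risk ratio in turn lies between $1$ and the corresponding odds ratio. Hence $|\partial_em|\le\kappa(p)$, and $c=\rho$ is valid.

Conversely, let $m$ attain $\rho$, with $m(\emptyset)=0$. Let $p_\epsilon$ give mass proportional to $\epsilon^{|A|}e^{m(A)}$ to the indicator vector of $A$. A marginal configuration whose set of ones is $A$ has probability $\epsilon^{|A|}e^{m(A)}(1+O(\epsilon))$.

As $\epsilon\to0$, each conditional log odds ratio therefore tends to some $\partial_em$, so $\limsup\kappa(p_\epsilon)\le1$. At $x=(1,\dots,1)$, the log-likelihood ratio tends to $s_m(\mathcal G)-s_m(\mathcal G')=\rho$. ∎

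### A.3 Proof of Lemma 1

Start from the order $<$. Take the vertices $y$ in decreasing $<'$-order, and move each to the right, by adjacent swaps, past all later vertices $x<'y$. This ends in the order $<'$ and uses one swap per cell. At the swap for $z$, the vertices preceding the pair are $Q(z)$.

Each vertex first traverses its column inward, while its set of predecessors shrinks. It then traverses its row outward, while that set grows.

Let a line $\ell$ of $v$ contain the cells $z_1,\dots,z_k$ of $T$, with partners $w_1,\dots,w_k$. Consider the list
$$\mathrm{Pa}(v)\cap\mathrm{Pa}'(v),\quad K(z_1),\ K(z_1)+w_1,\quad\dots,\quad K(z_k),\ K(z_k)+w_k,\quad B_\ell .$$
Let the parent set of $v$ run backward through the list of its column and then forward through the list of its row. The step between $K(z_a)$ and $K(z_a)+w_a$ takes place at the swap for $z_a$. Make the other steps by single additions and deletions, as early as possible on the column and as late as possible on the row.

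Parents then always precede their child in the current order, so every graph is acyclic. A swap for $z\in T$ is a covered reversal. At a swap for $z=(x,y)\notin T$, the parent set of $x$ is already contained in $Q(z)$, so no edge is affected.

To count the paid steps on $\ell$, fix a vertex $u$ and let $k_u$ be its contribution to $\mathrm{var}(\ell,T)$. The first term of its indicator sequence can differ from $\mathbb I[u\in B_\ell]$ only if $k_u\ge1$. There are three cases.

- If $u$ precedes $v$ in both orders, or is some $w_a$, then its membership at the inner end of that sequence is set to $\mathbb I[u\in B_\ell]$ at no cost. So $u$ costs at most $2k_u$.
- If $u$ is the partner of a cell outside $T$, its membership starts from zero. It costs at most $2k_u$, plus one if the cell is real.
- Any other $u$ occurs in no set of the list.

Each cell lies on two lines, which gives the bound. ∎

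## Appendix B: Proof of Theorem 2

Every token is a base set, or a base set intersected with $Q(z)$ for a cell $z$ of its line. Each ring multiplies the total number of tokens by at most $n$. The tokens can thus be stored with multiplicities and updated in polynomial time. Step 3 is a shortest-path problem along each line. This proves the claim about running time.

By Lemma 1 and Proposition 1, the output has length at most
$$\rho+2\sum_\ell\mathrm{cost}(\ell),\tag{2}$$
and $\rho(\mathcal D,\mathcal D')\le2\rho$. It remains to bound the sum.

### B.1 A decomposition into small sets

Define a signed measure on $2^V$ by
$$\mu:=\sum_v\bigl(\delta_{\mathrm{Pa}(v)+v}-\delta_{\mathrm{Pa}(v)}-\delta_{\mathrm{Pa}'(v)+v}+\delta_{\mathrm{Pa}'(v)}\bigr),$$
so that $\langle\mu,f\rangle=s_f(\mathcal D)-s_f(\mathcal D')$. Put $N:=4(\Delta+1)$.

**Lemma S1.** *There are weights $\alpha_e\ge0$, supported on triples $e=(i,j,K)$ with $|K|+2\le N$, such that $R:=\sum_e\alpha_e\lesssim\rho$ and*
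$$|\langle\mu,f\rangle|\le\sum_e\alpha_e|\partial_ef|\quad\text{for every }f.$$

*Proof.* By linear programming duality, it suffices to show that $\langle\mu,m\rangle\lesssim\rho$ whenever $|\partial_em|\le1$ for all such triples.

Subtracting a function of the form $c+\sum_{i\in S}c_i$ changes neither $\langle\mu,m\rangle$ nor any $\partial_em$. So we may assume that $m$ vanishes on sets of size at most one. On sets of size at most $N$, its first differences are then bounded by $N$ and its values by $N^2$.

Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\tilde m(S)=\chi(|S|/N)m(S)$. The cutoff has first differences $O(1/N)$ and second differences $O(1/N^2)$. By the product rule, $|\partial_e\tilde m|\lesssim1$ for every $e$. Since $\mu$ is supported on sets of size at most $N/4$, we get $\langle\mu,m\rangle=\langle\mu,\tilde m\rangle\lesssim\rho$. ∎

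Fix such weights, and put
$$t_0:=\frac1{64(R+1)},\qquad\sigma(t):=\min\{N,\,1+1/t\},\qquad\Lambda:=\log\bigl(2+\min\{N,1/t_0\}\bigr).$$
Then $\Lambda\lesssim\log(2+\min\{\Delta,\rho\})$, and direct integration gives
$$\int_{t_0}^\infty\bigl\{\sigma(t)+t\sigma(t)^2\bigr\}e^{-t/2}\,dt\lesssim\Lambda.\tag{3}$$

### B.2 Linearity of the token process

For each $S\subseteq V$ we define an auxiliary process, driven by the same rings. Initially, every cell with both vertices in $S$ is *pending*. When $w$ rings, each pending cell $z'=\{v,w\}$ closes and stops being pending. At the same moment, all pending cells inward of $z'$ on the line of $v$ are *dropped along that line*.

A cell $(x,y)$ is never dropped along both of its lines at once, since that would require both $w<'y$ and $y<'w$.

For an open cell $z=(x,y)$, let $\phi_z(S)$, $\psi^r_z(S)$ and $\psi^c_z(S)$ indicate that $z$ is pending, has been dropped along its row, or has been dropped along its column. These functions depend on time and sum to $\mathbb I[x,y\in S]$. They depend on $S$ only through $x$, $y$ and the vertices that have rung.

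**Lemma S2 (Rectangles).** *Fix $S$.*

(a) *The pending cells are the cells with both vertices in $S$ that lie in a union of rectangles $I\times J$. Here $I$ is an interval of $<$ and $J$ is an interval of $<'$. No two rectangles share a line.*

(b) *When $w$ rings, a rectangle with no pending cell containing $w$ is unchanged. Any other rectangle is replaced by its two parts $\{x>w,\ y>'w\}$ and $\{x<w,\ y<'w\}$.*

(c) *Let $z'$ be pending. Let $z$ be an open cell inward of $z'$ on the same line, with partner in $S$. Then $z$ is pending if and only if no partner between $z$ and $z'$ is a rung element of $S$.*

*Proof.* We prove (a) and (b) together by induction, starting from $V\times V$. A rectangle with no pending cell containing $w$ is unaffected, because rectangles share no lines. Otherwise, by symmetry, suppose that $I\times J$ contains a pending cell $(w,y_0)$. Let $(x,y)$ be a pending cell of this rectangle that does not contain $w$.

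- If $x<w$ and $y>'w$, then $(w,y)$ is a cell in the rectangle. So $(x,y)$ is dropped along its row.
- If $x>w$ and $y<'w$, then $w\in J$ because $y<'w<'y_0$. Thus $(x,w)$ is a cell in the rectangle, and $(x,y)$ is dropped along its column.
- In the other two cases, $w$ is not an outward partner on either line of $(x,y)$, so the cell stays pending.

For (c), suppose first that $z$ is pending. By (a), so is every cell between $z$ and $z'$ with partner in $S$. Those partners have therefore not rung.

Suppose instead that $z$ was dropped when $w$ rang. By symmetry, let $z=(x,y)$ and $z'=(x',y)$. If $z$ was dropped along its column, then $x'>x>w$ and $y<'w$. By (b), $z'$ would no longer be pending. So $z$ was dropped along its row and $x<w$. Since $z'$ survived, $w<x'$. ∎

For an open cell $z$, let $M^r_z:=\sum_A\delta_{A\cap Q(z)}$, summed over the tokens on its row that cover it. Define $M^c_z$ in the same way for its column. Their initial values $M^r_z(0)$ and $M^c_z(0)$ have mass one if $z$ is real, and vanish otherwise. Put
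$$\lambda_z(f):=\sum_S\mu(S)f(S)\,\delta_{S\cap Q(z)}.$$

**Lemma S3 (Linearity).** *At all times, every open cell $z$ satisfies*
$$M^r_z=M^r_z(0)+\lambda_z(\psi^r_z),\qquad M^c_z=M^c_z(0)-\lambda_z(\psi^c_z),\qquad M^c_z-M^r_z=\lambda_z(\phi_z).$$

*Proof.* Let $z=(x,y)$. Suppose $f(S)$ depends only on $S\cap(Q(z)+x+y)$ and vanishes unless $x,y\in S$. Among these vertices, $x$ is last under $<$ and $y$ is last under $<'$. Only one term of each score therefore survives:
$$\langle\mu,f\rangle=f(\mathrm{Pa}(x)+x)-f(\mathrm{Pa}'(y)+y).\tag{4}$$
This gives the third identity at time zero. At later times the third identity follows from its initial case and the first two, which we prove by induction.

Suppose $w$ rings and $z$ stays open. Neither $M^r_z$ nor $\psi^r_z$ changes unless $z'=(w,y)$ is a cell outward of $z$. In that case, define a linear map $\Pi$ on measures on subsets of $Q(z')$. It keeps the sets that contain $x$ and contain no rung partner between $z$ and $z'$, and intersects them with $Q(z)$.

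The new tokens contribute $\Pi M^c_{z'}$ to $M^r_z$. The old tokens that stop covering $z$ are those that covered it and contain $w$, and they contributed $\Pi M^r_{z'}$. The increment of $M^r_z$ is thus
$$\Pi(M^c_{z'}-M^r_{z'})=\Pi\lambda_{z'}(\phi_{z'}).$$
By Lemma S2(c), the sets $S$ retained on the right are exactly those for which $z$ is now dropped along its row. This proves the first identity. The second is symmetric, with the opposite sign. ∎

### B.3 The effect of one elementary term

Call an adapted, nonincreasing process $X_t\in\{0,\dots,N\}$ a *shrinking count* if it has the following property. At each time there is a list of $X_t$ distinct unrung vertices such that ringing the $k$-th reduces the count to at most $\max\{k-1,X_t-k\}$.

Fix $S$ with $|S|\le N$ and a line, and consider the rectangle that holds the pending cells of this line. By Lemma S2(b), the number of columns with a pending cell in that rectangle is a shrinking count, and so is the number of rows. Both are set to zero once the line has no pending cell.

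**Lemma S4.** *Condition on the past up to time $s$ and on the ringing times of at most four vertices. Then every shrinking count satisfies $\mathbb E X_{s+t}^2\lesssim\sigma(t)^2$.*

*Proof.* At least $X/2$ listed vertices would reduce the count to at most $3X/4$. If $X\ge16$, at least $X/4$ of them still ring at rate one. Hence the nonincreasing function $U(t)=\mathbb E\bigl[X_{s+t}^2\mathbb I[X_{s+t}\ge16]\bigr]$ satisfies, almost everywhere,
$$U'(t)\le-c\,\mathbb E\bigl[X_{s+t}^3\mathbb I[X_{s+t}\ge16]\bigr]\le-c\,U(t)^{3/2}$$
for a universal $c>0$. This gives $U(t)\lesssim t^{-2}$. Together with $X\le N$, it proves the claim. ∎

**Lemma S5 (Influence bound).** *Let $e=(i,j,K)$ and $S=K+i+j$, with $|S|\le N$. Let $g_t(z)$ be a shrinking count for each cell $z$. At time $t$, put*
$$\begin{aligned}\Xi_t(e,z):={}&g_t(z)\bigl(|\partial_e\phi_z|+|\partial_e\psi^r_z|+|\partial_e\psi^c_z|\bigr)\\&+\bigl(1+g_t(z)\mathbb I[\tau_i<t]\bigr)\,|\phi_z(S)-\phi_z(S-j)|\\&+\bigl(1+g_t(z)\mathbb I[\tau_j<t]\bigr)\,|\phi_z(S)-\phi_z(S-i)|.\end{aligned}$$
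*Then*
$$\mathbb E\Bigl[\mathbb I[\tau_i,\tau_j\ge t_0]\sum_{z\text{ open}}\Xi_t(e,z)\Bigr]\lesssim\Lambda\,\sigma(t)e^{-t/2}.$$

*Proof.* The cell $\{i,j\}$, if it exists, is open with probability $e^{-2t}$. By Lemma S4 it contributes $O(\sigma(t)e^{-2t})$, and we exclude it from now on.

Condition on $\tau_i,\tau_j$. Let $\mathcal F_s$ be generated by these two times and the past up to $s$. Every remaining cell has a vertex other than $i$ and $j$, so
$$\mathbb P(z\text{ open at }t\mid\mathcal F_{t/2})\le e^{-t/2},\qquad\mathbb E\bigl[g_t(z)\mathbb I[z\text{ open at }t]\mid\mathcal F_{t/2}\bigr]\lesssim\sigma(t)e^{-t/2}.\tag{5}$$
For the second bound, condition also on the ringing times of the two vertices of $z$ and apply Lemma S4. It therefore suffices to enclose the contributing cells in small $\mathcal F_{t/2}$-measurable sets.

*Cells affected by $j$.* Let $S'\in\{S,S-i\}$. Just before time $\min\{t/4,\tau_j\}$, at most two rectangles of $S'$ have a pending cell containing $j$. Let $H_j(S')$ be the set of cells then pending in these rectangles, and let $h$ be the number of lines that meet it. We have $|H_j(S')|\le h^2$. If $\tau_j<t$, then $\min\{t/4,\tau_j\}\ge\tau_j/4$, and Lemma S4 gives
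$$\mathbb Eh^2\lesssim\sigma(\tau_j)^2.\tag{6}$$

Suppose that an open cell $z$ not containing $j$ has different states for $S'$ and $S'-j$ at time $t$. We claim that $\tau_j<t$ and $z\in H_j(S')$.

Indeed, before $\tau_j$ the two processes agree on all cells not containing $j$. The ring of $j$ affects only the rectangles in which it has a pending cell. Rectangles share no lines, so later differences stay among the cells that were pending in those rectangles just before $\tau_j$. These cells lie in $H_j(S')$, because rectangles are only ever subdivided.

*The first term.* Suppose one of the three second differences at $z$ is nonzero.

If $z$ contains $i$, the three functions vanish at $K$ and $K+j$. The states for $S$ and $S-j$ must then differ. Thus $\tau_j<t$, and $z$ is one of at most $2h$ cells of $H_j(S)$ on the lines of $i$. The case where $z$ contains $j$ is symmetric.

If $z$ contains neither, assume by symmetry that $\tau_i<\tau_j$. The states differ for $S'$ and $S'-j$ for some $S'\in\{S,S-i\}$. Thus $\tau_j<t$ and $z\in H_j(S)\cup H_j(S-i)$.

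By (5) and (6), the first term of $\Xi_t$ contributes at most a constant times
$$\sigma(t)e^{-t/2}\bigl\{\sigma(\tau_i)+\sigma(\tau_j)+\sigma(\max\{\tau_i,\tau_j\})^2\bigr\}.$$

*The second term.* A contributing cell is pending at time $t/2$ for $S$ or for $S-j$. It lies on a line of $j$ or, if $\tau_j<t$, on a line meeting $H_j(S)$.

This family of lines is $\mathcal F_{t/4}$-measurable and has expected size $O(\sigma(\tau_j))$. Given $\mathcal F_{t/4}$, Lemma S4 shows that each of its lines has $O(\sigma(t))$ pending cells in expectation at time $t/2$, for each of the two sets. By (5), the second term contributes at most a constant times
$$\sigma(t)e^{-t/2}\,\sigma(\tau_j)\bigl\{1+\sigma(t)\mathbb I[\tau_i<t]\bigr\}.$$
The third term is symmetric.

Finally, integrate over $\tau_i,\tau_j\ge t_0$. Their maximum has density at most $2se^{-s}$ at $s$, and $\sigma(t)\mathbb P(\tau_i<t)\le2$. The result follows from (3). ∎

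### B.4 The process before time $t_0$

Let $V_0:=\{v:\tau_v<t_0\}$. Call $e=(i,j,K)$ *late* if $i,j\notin V_0$. Let $\mathcal E$ be the event that the triples that are not late have total weight at most $1/8$. Their expected weight is at most $2t_0R\le1/32$, so $\mathbb P(\mathcal E)\ge3/4$. We work on $\mathcal E$ in this subsection and the next.

Since $|\partial_ef|\le4\|f\|_\infty$, Lemma S1 gives
$$|\langle\mu,f\rangle|\le2\sum_{e\text{ late}}\alpha_e|\partial_ef|\qquad\text{whenever }|\langle\mu,f\rangle|\ge\|f\|_\infty.\tag{7}$$
As $\mu$ is integer-valued, this inequality holds for every zero-one function $f$. In particular,
$$\langle\mu,f\rangle=0\quad\text{if }f\text{ is zero-one and depends on at most one vertex outside }V_0.\tag{8}$$

*Lines of vertices in $V_0$.* Let $z$ be open with both vertices in $V_0$. Apply (8) to $\psi^r_z$ and $\psi^c_z$. By Lemma S3, the measures $M^r_z$ and $M^c_z$ both vanish if $z$ is not real, and both are unit point masses if it is real. Applying (8) to $\phi_z(S)\mathbb I[u\in S]$ for each $u\in Q(z)$ shows that they are equal.

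It follows that the increments in the proof of Lemma S3 vanish on every line $\ell$ of a vertex in $V_0$. The measures on such a line keep their initial values. Each of its real cells $z$ receives the label $B_\ell\cap Q(z)$, and hence $\mathrm{cost}(\ell)=0$.

*Other lines.* Let $\ell$ be a line of $v\notin V_0$. Let $z_1,\dots,z_k$ be its real cells whose partners $w_1,\dots,w_k$ lie in $V_0$, in outward order. Let $\ell_a$ be the other line through $z_a$. By the preceding paragraph, the tokens on $\ell$ at time $t_0$ are exactly
$$A_a:=B_{\ell_a}\cap Q(z_a)\quad(a\le k),\qquad A_{k+1}:=B_\ell.$$
Applying (4) and (8) to $\mathbb I[v,w_a,u\in S]$ shows that $A_a$ and $B_\ell$ agree on every $u\in V_0\cap Q(z_a)$.

The cell $z_a$ has label $A_a$. Put $W_\ell:=\mathrm{var}(\ell,\{z_1,\dots,z_k\})$. Vertices of $V_0$ contribute nothing to $W_\ell$. For $u\notin V_0$, put
$$f_a(S):=\mathbb I[v,u,w_1,\dots,w_a\in S],\qquad f_{k+1}:=0.$$
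If $u\in Q(z_a)$, then (4) gives $\langle\mu,f_a\rangle=\pm(\mathbb I[u\in A_a]-\mathbb I[u\in B_\ell])$, with a sign that depends only on $\ell$. The contribution of $u$ to $W_\ell$ is therefore the sum of $|\langle\mu,f_a-f_{a+1}\rangle|$ over these $a$.

The functions $f_a-f_{a+1}$ are zero-one and have disjoint supports. Their late second differences vanish unless $\{i,j\}=\{u,v\}$, in which case they equal the value at $K+u+v$. By (7), the contribution of $u$ is at most twice the total weight of the triples with $\{i,j\}=\{u,v\}$. Summing over $u$ and $\ell$ gives
$$\sum_\ell W_\ell\le8R.\tag{9}$$

### B.5 The process after time $t_0$

Fix a line $\ell$ of $v\notin V_0$. We construct a candidate for $T_\ell$, whose cells we call *kept*.

We partition $\ell$ into intervals, called *territories*. Each territory is either *abandoned* or has a token as its *owner*. Some open real cells are *live*. We maintain two invariants:

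- an owner contains no partner outward of its territory;
- every live cell is covered by the owner of its territory.

At time $t_0$, keep $z_1,\dots,z_k$ and cut $\ell$ just outward of each. The territories have owners $A_1,\dots,A_{k+1}$. An open real cell is live if its partner belongs to its owner, and is *lost* otherwise. The invariants hold because $A_a$ agrees with $B_\ell$ on $V_0\cap Q(z_a)$. The partner of each lost cell contributes to $W_\ell$, so at most $W_\ell$ cells are lost at this time.

For an open cell $z$ of $\ell$, let $g=g_t(z)$ be the number of live cells in its territory. Call $z$ *regular* if $M^r_z=\delta_{A^r}$ and $M^c_z=\delta_{A^c}$, where $A^r$ and $A^c$ agree on all rung vertices. Define its *charge* by
$$\gamma_t(z,\ell):=\begin{cases}0&\text{if }z\text{ is not covered by the owner of its territory, or has no owner},\\ \min\{g,|A^r\triangle A^c|\}&\text{if it is so covered and is regular},\\ g&\text{otherwise.}\end{cases}$$

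Suppose the partner of $z$ rings. If the owner does not cover $z$, do nothing. Otherwise, cut the territory just outward of $z$ and leave the outer part unchanged. Treat the inner part as follows.

- If $z$ is regular and $|A^r\triangle A^c|\le g$, the unique new token becomes its owner. Keep $z$ if it was live. The other live cells remain live if their partner belongs to the new token, and are lost otherwise.
- In every other case, abandon the inner part and lose its live cells.

Suppose instead that $v$ rings. Keep every live cell that is covered by exactly one token on $\ell$, and lose the others.

We check the invariants. An owner can stop covering a live cell that stays open only if it contains the ringing partner, and that partner is outward of the cell. By the first invariant, the closing cell is then in the same territory and is covered by the owner. So one of the two rules applies. A new owner is contained in $Q(z)$ and agrees there with the old owner on rung vertices. It therefore covers the cells that remain live.

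The number of cells lost when $z$ closes is at most its charge. Next, give each non-abandoned cell $z$ the provisional label $(\text{owner})\cap Q(z)$. At time $t_0$ these labels have variation $W_\ell$. A change of owner flips one interval of the indicator sequence of each vertex in $A^r\triangle A^c$, so it raises the variation by at most twice the charge. Abandoning cells does not raise it.

A cell kept before $v$ rings is the outermost cell of its territory, so it retains its owner. For every kept cell, the provisional label equals the label assigned by the algorithm. Therefore
$$\mathrm{cost}(\ell)\le2W_\ell+3\,\Gamma_\ell,\tag{10}$$
where $\Gamma_\ell$ is the sum, over the cells of $\ell$ that close after $t_0$, of their charges just before closing.

**Lemma S6.** *For every open cell $z$ of $\ell$ and every $t\ge t_0$,*
$$\gamma_t(z,\ell)\le2\sum_{e\text{ late}}\alpha_e\,\Xi_t(e,z).$$

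*Proof.* We may assume that the owner covers $z$, so at least one of $M^r_z,M^c_z$ is nonzero.

Suppose they do not both have mass one. Then one of the two masses differs from its initial value. By Lemma S3, $|\langle\mu,\psi^r_z\rangle|\ge1$ or $|\langle\mu,\psi^c_z\rangle|\ge1$. Multiplying (7) by $g$ proves the claim.

Otherwise, write $M^r_z=\delta_{A^r}$ and $M^c_z=\delta_{A^c}$. Choose a function $L(S)=\sum_{u\in Q(z)}\omega_u\mathbb I[u\in S]$ as follows. If the two sets differ at a rung vertex, give that vertex weight $\pm g$. If they do not, give weight $\pm1$ to $\min\{g,|A^r\triangle A^c|\}$ of the vertices where they differ. All other weights are zero. With suitable signs, Lemma S3 gives
$$\langle\mu,\phi_zL\rangle=L(A^c)-L(A^r)=\gamma_t(z,\ell)\ge\|\phi_zL\|_\infty,$$
so (7) applies. For $e=(i,j,K)$ and $S=K+i+j$, we have
$$\partial_e(\phi_zL)=L(K)\,\partial_e\phi_z+\omega_i\{\phi_z(S)-\phi_z(S-j)\}+\omega_j\{\phi_z(S)-\phi_z(S-i)\}.$$
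Since $|L|\le g$ and $|\omega_u|\le1+g\,\mathbb I[\tau_u<t]$, the absolute value of this expression is at most $\Xi_t(e,z)$. ∎

### B.6 Completing the proof

We first extend $g_t(z)$ to a shrinking count. For $t<t_0$, let it count the real cells in the largest interval of $\ell$ that contains $z$ and no closed real cell. Set it to zero once $z$ closes, and also from time $t_0$ onward if $\mathcal E$ fails. This process is adapted, nonincreasing and at most $\Delta$. The ring of a counted cell's partner cuts the interval or territory at that cell, as the definition requires.

Each open cell closes at rate two, and $\mathcal E$ is determined at time $t_0$. Apply Lemma S6, and then Lemma S5 once for rows and once for columns. With (3), this gives
$$\mathbb E\Bigl[\mathbb I_{\mathcal E}\sum_\ell\Gamma_\ell\Bigr]=2\int_{t_0}^\infty\mathbb E\Bigl[\mathbb I_{\mathcal E}\sum_\ell\ \sum_{z\in\ell\text{ open}}\gamma_t(z,\ell)\Bigr]dt\lesssim R\Lambda\int_{t_0}^\infty\sigma(t)e^{-t/2}\,dt\lesssim R\Lambda^2.$$
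By Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and $\sum_\ell\Gamma_\ell\lesssim R\Lambda^2$. On that event, (2), (9) and (10) bound the length of the output by a constant times $\rho\Lambda^2$. ∎

## Appendix C: Proofs of the hardness results

### C.1 Proof of Theorem 3

Let $\mathcal T$ be a family of $q$ triples $\{y,b_1,b_2\}$, where $y\in Y$ and $b_1<b_2$ lie in an ordered set $B$ disjoint from $Y$. Suppose that each element lies in at most two triples, and that two triples share at most one element. Let $\nu$ be the largest number of pairwise disjoint triples.

For each triple, add three new vertices $x,c_1,c_2$ and the following edges, for $i=1,2$.

| In both DAGs | Only in $\mathcal D$ | Only in $\mathcal D'$ |
|---|---|---|
| $b_i\to x,\quad y\to c_i$ | $y\to x,\quad c_i\to b_i$ | $x\to y,\quad b_i\to c_i,\quad b_1\to b_2$ |

A topological order for $\mathcal D$ lists $Y$, the $c$-vertices, $B$ and the $x$-vertices. One for $\mathcal D'$ lists $B$, the $x$-vertices, $Y$ and the $c$-vertices. All in-degrees are at most three. We claim that the corresponding CPDAGs satisfy
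$$d_{\mathcal L}=7q-2\nu.\tag{11}$$

*Upper bound.* Fix $\nu$ disjoint triples. For every other triple, delete its three edges that occur only in $\mathcal D$. Then treat each chosen triple as follows.

1. Add $y\to b_1$ and $y\to b_2$.
2. Reverse $c_1\to b_1$ and $c_2\to b_2$.
3. Add $b_1\to b_2$.
4. Reverse $y\to b_1$, then $y\to b_2$, then $y\to x$.
5. Delete $b_1\to y$ and $b_2\to y$.

Because the chosen triples are disjoint, $y,b_1,b_2$ have no parents from other triples. Hence every reversal is covered and no cycle arises. Finally, add the four missing edges of each unchosen triple. The total cost is $5\nu+7(q-\nu)$.

*Lower bound.* Fix a path, and call a pair of vertices *touched* if its adjacency changes at some step. Each of the $q$ pairs $\{b_1,b_2\}$ takes at least one step. Every other touched pair takes at least two.

If three vertices form a v-structure in only one of $\mathcal D,\mathcal D'$, then one of their pairs must be touched. For each triple of $\mathcal T$, this applies to the four sets $\{y,b_i,c_i\}$ and $\{y,b_i,x\}$. These sets span nine pairs. None of the nine is $\{b_1,b_2\}$, and none is shared with another triple.

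The sets $\{y,b_1,c_1\}$ and $\{y,b_2,c_2\}$ have no pair in common, so at least two of the nine pairs are touched. If exactly two are, they must be $\{y,b_1\}$ and $\{y,b_2\}$. Call the triple *cheap* in that case.

If two cheap triples share $y$, their $x$-vertices form a v-structure at $y$ in $\mathcal D'$ only. So the pair of these $x$-vertices is touched. If they share an element of $B$, the same argument applies to the corresponding $c$-vertices, which form a v-structure in $\mathcal D$ only.

Suppose there are $a$ cheap triples, with $r$ intersecting pairs among them. Removing one triple from each such pair leaves a disjoint family, so $a-r\le\nu$. The path thus has length at least
$$q+2(3q-a+r)\ge7q-2\nu.$$
This proves (11).

*The reduction.* For some $\eta>0$, it is NP-hard to approximate the independence number $\beta$ of a cubic graph within a factor $1+\eta$ (Alimonti and Kann, 2000). Given a cubic graph on $k$ vertices, subdivide each edge twice. The new graph has $4k$ vertices and independence number $\beta+3k/2$.

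Associate with each vertex of the new graph the set of its incident edges, adding one private element for each vertex of degree two. For each original vertex, put one incident edge in $Y$. Put a private element in $Y$ if its triple does not yet meet $Y$. Put all other elements in $B$, in any order.

The resulting family has the required form, with $q=4k$ and $\nu=\beta+3k/2$. By (11), $d_{\mathcal L}=25k-2\beta$. Since $\beta\ge k/4$, a $(1+\varepsilon)$-approximation of $d_{\mathcal L}$ determines $\beta$ with relative error at most $50\varepsilon$. ∎

### C.2 Proof of Proposition 3

Use the construction above, and let $|\partial_em|\le1$ for all $e$. For $T\in\mathcal T$, let $\theta_T$ be the score difference between the two DAGs when only the edges introduced for $T$ are present. The five-step path gives $\theta_T\le5$.

If $v\in B$ has two parents $u,u'$ in $\mathcal D$, define its interaction in $\mathcal D$ as $\partial_{uv}m(\{u'\})-\partial_{uv}m(\emptyset)$. This expression is symmetric in $u$ and $u'$. Define the interaction in $\mathcal D'$ in the same way for $v\in Y\cup B$, and set all other interactions to zero. Let $\iota_v$ be the interaction in $\mathcal D$ minus that in $\mathcal D'$. A vertex with $\iota_v\ne0$ lies in two triples, so
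$$s_m(\mathcal D)-s_m(\mathcal D')=\sum_T\theta_T+\sum_v\iota_v=\frac12\sum_T\Bigl\{\theta_T+\Bigl(\theta_T+\sum_{v\in T}\iota_v\Bigr)\Bigr\}.$$

Write $\theta_T$ as a signed sum of seven second differences, using three deletions and four additions. Adding $\sum_{v\in T}\iota_v$ only changes the conditioning sets of these seven terms. The inner parenthesis is therefore at most $7$, and $\rho\le6q$.

The family obtained from the complete graph on four vertices has $q=16$ and $\nu=7$. It gives $\rho\le96<98=d_{\mathcal L}$. ∎

## References

Ailon, N., Charikar, M. and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *J. ACM* **55**, Article 23.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* **237**, 123–134.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*.

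Chickering, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* **3**, 507–554.

Hemmecke, R., Lindner, S. and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *Internat. J. Approx. Reason.* **53**, 1336–1349.

Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

Linusson, S., Restadh, P. and Solus, L. (2023). Greedy causal discovery is geometric. *SIAM J. Discrete Math.* **37**. arXiv:2103.03771.

Restadh, P. (2023). Diameters of the characteristic imset polytopes. arXiv:2302.03647.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Taeb, A., Guo, F. R. and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv:2511.10625.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proc. 6th Conference on Uncertainty in Artificial Intelligence*.
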